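# AN ERROR BOUND LINEAR IN THE DIMENSION FOR NONCONVEX M-ESTIMATORS IN PSEUDOLINEAR MODELS

Claude

*Autonomous unpublished manuscript*

*Abstract.* We study global minimizers $\hat\beta_n$ of $\sum_1^n\varrho(Y_i-\varphi(z_i^\top\beta))$ for independent observations $Y_i\sim F_{u(z_i^\top\beta_0)}$ and nonrandom $z_i\in\mathbb R^p$. The function $\varphi$ is continuous and monotone. The loss $\varrho$ is continuous and monotone on each side of its minimum, and may be bounded, nonconvex and nonsmooth. Suppose that, on a set containing the true predictors $z_i^\top\beta_0$, the one-dimensional parent model satisfies a growth condition and an exponential moment condition relative to a doubling function $\omega$. We prove that $\sum_1^n\omega(|z_i^\top(\hat\beta_n-\beta_0)|)\le C(p+x)$ with probability at least $1-\mathrm e^{-x}$, where $C$ does not depend on $n$, $p$ or the regressors. If $\omega(t)\asymp\min\{t,1\}^2$ and the Kullback–Leibler divergence is locally at most quadratic, the order $p$ is optimal for every design of rank $p$. For identifiable parent models and bounded true predictors, we also extend the consistency theorem of Liese and Vajda to $p=o(n)$, under their moment assumption and without their localization hypothesis.

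*Keywords:* M-estimator, pseudolinear models, nonconvex loss, increasing dimension, volume product

*MSC 2020:* 62F12, 62F35, 62J12, 52A40

## 1. Introduction

Let $Y_1,\dots,Y_n$ be independent with

$$Y_i\sim F_{u(z_i^\top\beta_0)},\tag{1}$$

where $\{F_\theta\}$ is a family of distributions on $\mathbb R$ with a real parameter, $u$ is a known function, $z_i\in\mathbb R^p$ are nonrandom regressors, and $\beta_0\in B\subset\mathbb R^p$ is unknown. Liese and Vajda [14] call (1) a *pseudolinear model* and $\{F_\theta\}$ its *parent model*. Given a loss $\varrho$ and a function $\tau$, put $\varphi=\tau\circ u$ and

$$m_n(\beta)=\frac1n\sum_{i=1}^n\varrho\big(Y_i-\varphi(z_i^\top\beta)\big).$$

By an *M-estimator* we mean a measurable $B$-valued $\hat\beta_n$ with

$$m_n(\hat\beta_n)\le\inf_{\beta\in B}m_n(\beta)+1/n.\tag{2}$$

The tolerance is allowed because the infimum need not be attained. The set $B$ is arbitrary.

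The main theorem of [14] states that exact minimizers are consistent when $p$ is fixed, the regressors are bounded, and their empirical distributions converge. It requires an identifiability condition (a) on the limit of $m_n$. If $\varphi(z^\top\beta)$ is unbounded, it also requires a condition (b) which confines the estimator to a compact set. Related criteria for regression models are given in [2].

We replace this limit theorem by an inequality valid for all $n$ and $p$. Let $\omega$ describe the growth of the risk in the parent model, the typical case being $\omega(t)=c\min\{t,1\}^2$, and put

$$D_n(v)=\sum_{i=1}^n\omega(|z_i^\top v|).$$

Assume the conditions (E) and (G1)–(G3) of Section 2, which concern only the parent model on a set $J$ containing the numbers $z_i^\top\beta_0$. Theorem 1 then gives

$$D_n(\hat\beta_n-\beta_0)\le C(p+x)\quad\text{with probability at least }1-\mathrm e^{-x}.\tag{3}$$

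Nothing else is required of the regressors, and there is no logarithmic factor. For the typical $\omega$ and under a Kullback–Leibler bound, Theorem 3 shows that no estimator improves the order $p$ on any design of rank $p$. Under the same assumptions and for fixed $p$, divergence of the smallest eigenvalue of $\sum z_iz_i^\top$ is necessary and sufficient for consistency (Corollary 3).

For least squares in linear regression, a bound of order $p$ on every design is classical. For nonconvex criteria, the results known to us involve either design conditions or a logarithm. Portnoy [16] obtained the rate $\sqrt{p/n}$ for a root of the estimating equation, which need not be the minimizer. Global minimizers for bounded $\varrho$ in linear regression were studied by Davies [9] and Smucler [19]. Smucler proves consistency for $p=o(n)$. He obtains the rate $\sqrt{p/n}$ when $\varrho$ is three times differentiable, $p\log n=o(n)$, and five design conditions hold. He allows an estimated scale, which we do not. Corollary 2 derives this rate from just one of those design conditions, for $p$ up to a constant multiple of $n$. Mei, Bai and Montanari [15] assume independent sub-Gaussian regressors, a bounded parameter set and $n\gtrsim p\log p$.

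Baraud and Chen [1] allow arbitrary designs and predictors in exponential families. For their $\rho$-estimators they obtain a Hellinger bound of order $p(1+\log_+(n/p))$. This is the order given by Vapnik–Chervonenkis theory, and for general VC classes the logarithm cannot be removed [21]. The worst case over designs and parameters for the logistic likelihood ratio is studied in [6]. Covering bounds for level sets of sums such as $D_n$ appear in [11], with logarithmic factors and under a growth condition that excludes bounded summands.

The logarithm disappears here because of a counting result proved in the Appendix. Consider the half-spaces $\{w:w^\top v>1\}$ for which at most $k$ points of a given finite set satisfy $|w^\top v|>1/2$. They cut out at most $(c(1+k/p))^{5p}$ subsets, however large the set is.

Our results have three restrictions. Outside translation invariant models we verify the conditions only for compact $J$, and Example 4 shows that some such restriction is needed. For unbounded losses, (3) uses an exponential moment; under the moment assumption of [14] we prove only the qualitative Theorem 2. Finally, almost sure convergence costs us an extra $\log n$, which for fixed $p$ is not needed for least squares [12] or certain quasi-likelihood estimators [7].

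## 2. Regularity conditions

For $a\in\mathbb R$ and $Y\sim F_{u(a)}$ define

$$\ell_a(s)=\varrho(Y-\varphi(a+s))-\varrho(Y-\varphi(a)),\qquad V_a(t)=\sup_{|s|\le t}|\ell_a(s)|,\qquad \xi_a=-\inf_s\ell_a(s).$$

Thus $\xi_a$ is the most that a wrong predictor can gain on one observation, and $0\le\xi_a\le\varrho(Y-\varphi(a))$. The following condition is assumed throughout.

**(E)** The loss $\varrho:\mathbb R\to[0,\infty)$ is continuous, $\varrho(0)=0$, and $\varrho$ is monotone on $(-\infty,0]$ and on $[0,\infty)$. The function $\varphi:\mathbb R\to\mathbb R$ is continuous and monotone.

The next three conditions refer to a compact set $J\subset\mathbb R$.

**(P1)** The mapping $a\mapsto F_{u(a)}$ is weakly continuous on $J$.

**(P2)** The variables $\xi_a$, $a\in J$, are uniformly integrable.

**(A)** $\inf_{|s|\ge\varepsilon}\mathsf E\,\ell_a(s)>0$ for all $a\in J$ and $\varepsilon>0$.

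Conditions (E), (P1) and (P2) follow from (E1+), (E2), (EM1), (M1) and (M2) of [14]. For (P2), note that $\xi_a\le\varrho(Y-\min_J\varphi)+\varrho(Y-\max_J\varphi)$. Condition (A) follows from the parent identifiability condition of the same name in [14] and the strict monotonicity of $u$.

For the main theorem $J$ may be any set. We suppose that there are a constant $K\ge1$ and a continuous nondecreasing $\omega:[0,\infty)\to[0,\infty)$ such that, for all $a\in J$, $s\in\mathbb R$ and $t\ge0$,

**(G1)** $\omega(2t)\le K\omega(t)$,

**(G2)** $\mathsf E\min\{\ell_a(s),K\}\ge\omega(|s|)$,

**(G3)** $\mathsf E\big[\min\{V_a(t),1\}^2\,\mathrm e^{\xi_a/K}\big]\le K\omega(t)$.

If $\varrho$ is bounded, then so is $\xi_a$, and no moments of $Y$ are involved. Section 3 reduces (G1)–(G3) to local conditions.

Two further conditions are used only for lower bounds and corollaries.

**(KL)** There are $L,s_0>0$ such that the Kullback–Leibler divergence of $F_{u(a+s)}$ from $F_{u(a)}$ is at most $Ls^2$ for $a\in J$ and $|s|\le s_0$.

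**(Z)** There is $\delta>0$, independent of $n$, such that $\#\{i\le n:|z_i^\top v|\ge\delta\}\ge\delta n$ for every unit vector $v$.

Up to constants, (Z) is the condition of Davies [9] used in [19].

We call $f:\mathbb R\to\mathbb R$ a *valley function* if it is continuous, $f(0)=0$, and all sets $\{f\le c\}$ are intervals. Its *envelope* is $V(t)=\sup_{|s|\le t}|f(s)|$. By (E), $\ell_a$ is a valley function. The property is preserved when the values are clipped to an interval containing $0$.

**Lemma 1.** *A valley function with envelope $V$ can be written as*

$$f(s)=g_1(s)-g_2(s)+g_3(-s)-g_4(-s),$$

*where the $g_j$ are continuous and nondecreasing, vanish on $(-\infty,0]$, and satisfy $g_j(t)\le2V(t)$ for $t\ge0$. Moreover, $g_2,g_4\le-\inf f$.*

*Proof.* For $s\ge0$ put $g_2(s)=-\min_{[0,s]}f$ and $g_1(s)=f(s)+g_2(s)\ge0$. Only the monotonicity of $g_1$ needs an argument. If $g_1(s)>0$, then $f$ takes a value below $f(s)$ to the left of $s$. Since the sublevel sets are intervals, $f\ge f(s)$ on $[s,\infty)$. Hence $g_2$ is constant there, and $g_1\ge g_1(s)$ there. The negative half-line is treated in the same way. □

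## 3. The parent model

We first show that pointwise identifiability is automatically uniform and survives truncation of the loss.

**Lemma 2.** *Let* (P1), (P2) *and* (A) *hold on a compact $J$. For every $\varepsilon>0$ there is $c(\varepsilon)>0$ with the following property. For every $\eta>0$, all sufficiently large $M$ and all $a\in J$,*

$$\mathsf E\min\{\ell_a(s),M\}\ge c(\varepsilon)\ \text{ if }|s|\ge\varepsilon,\qquad \mathsf E\min\{\ell_a(s),M\}\ge-\eta\ \text{ for all }s.$$

*Proof.* By (E), the loss difference extends to a continuous function of $(y,a,s)\in\mathbb R\times J\times[-\infty,\infty]$ with values in $(-\infty,\infty]$. After clipping to $[-M',M]$, its expectation is continuous in $(a,s)$ by (P1). This expectation differs from

$$h_M(a,s)=\mathsf E\min\{\ell_a(s),M\}$$

by at most $\mathsf E(\xi_a-M')_+$. By (P2), $h_M$ is therefore continuous on the compact set $J\times[-\infty,\infty]$.

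As $M\to\infty$, $h_M$ increases to $h(a,s)=\mathsf E\,\ell_a(s)$. Lemma 1 and monotone convergence give $h(a,\pm\infty)=\lim_{s\to\pm\infty}h(a,s)$. Hence (A) implies $h(a,s)>0$ for all $s\ne0$, including $s=\pm\infty$.

The open sets $\{h_M>1/M\}$ increase with $M$ and cover $J\times\{|s|\ge\varepsilon\}$, so one of them contains this set. The same argument with the sets $\{h_M>-\eta\}$ proves the second assertion. □

**Lemma 3.** *Let* (P1) *and* (A) *hold on a compact $J$. Suppose that there are $r,c,L>0$ and $t_0\in(0,1]$ such that, for $a\in J$ and $t=|s|\le t_0$,*

$$\mathsf E\,\ell_a(s)\ge ct^r,\qquad \mathsf E\big[V_a(t)^2\mathrm e^{\xi_a/L}\big]\le Lt^r,\qquad \mathsf E\,\mathrm e^{\xi_a/L}\le L.$$

*Then* (G1)–(G3) *hold on $J$ with $\omega(t)=c'\min\{t,1\}^r$, for some $c'>0$ and some $K$.*

*Proof.* The last hypothesis implies (P2). For $t\le t_0$ and $K\ge2L/c$,

$$\mathsf E\min\{\ell_a(s),K\}\ge\mathsf E\,\ell_a(s)-K^{-1}\mathsf E\,\ell_a(s)^2\ge ct^r/2.$$

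For $t>t_0$ and large $K$, Lemma 2 gives the lower bound $c(t_0)$. Thus (G2) holds with $c'=\min\{c/2,c(t_0)\}$. For $K\ge L$, the left side of (G3) is at most $Lt_0^{-r}\min\{t,1\}^r$. So (G3) and (G1) hold once $K$ is large enough. □

In the next two examples $J$ is compact, (P1) holds, and $\varphi$ has a continuous, nowhere vanishing derivative. We write $U=Y-\varphi(a)$ and $\Delta=\varphi(a+s)-\varphi(a)$. Then $|\Delta|\asymp|s|$ uniformly for $a\in J$ and $|s|\le1$.

**Example 1** (least squares). Let $\varrho(y)=y^2$ and let $\varphi(a)$ be the mean of $F_{u(a)}$. Then $\ell_a(s)=\Delta^2-2U\Delta$. Hence $\mathsf E\,\ell_a(s)=\Delta^2$, $\xi_a\le U^2$, and $V_a(t)\le C(1+|U|)t$ for $t\le1$. If $U$ is sub-Gaussian uniformly on $J$, Lemma 3 applies with $r=2$. This covers normal errors and binary responses, with any link of the stated kind. If $U^2$ is merely uniformly integrable, (P2) and (A) still hold.

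**Example 2** ($\alpha$-quantile estimator). Let $\varrho(y)=\max\{\alpha y,(\alpha-1)y\}$ with $0<\alpha<1$, and let $\varphi(a)$ be an $\alpha$-quantile of $F_{u(a)}$. Then $|\ell_a(s)|\le|\Delta|$, $\xi_a\le|U|$, and

$$\mathsf E\,\ell_a(s)=\int_0^\Delta\big[F_{u(a)}(\varphi(a)+y)-\alpha\big]\,\mathrm dy.$$

Suppose that, uniformly on $J$, the integrand has modulus at least $c|y|^{r-1}$ for small $y\neq0$, where $1\le r\le2$. Then Lemma 3 applies with this $r$, provided that $\varphi$ is bounded or $|U|$ has an exponential moment bounded on $J$. A density bounded below near the quantile gives $r=2$.

## 4. Main results

For a random variable $X$ we write $X\preceq p$ if

$$\mathsf P\big(X>C(p+x)\big)\le\mathrm e^{-x}\quad\text{for all }x\ge0,$$

where $C$ depends only on constants that will be indicated. In particular, $C$ never depends on $n$, $p$ or the regressors. The relation is preserved by sums, maxima and positive multiples, and it follows from a bound $\mathsf E\,\mathrm e^{\lambda X}\le\mathrm e^{cp}$. Unrestricted suprema are over $v\in\mathbb R^p$. They involve lower semicontinuous functions and are therefore measurable.

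Let $\sigma_i$ be independent symmetric signs. The first lemma converts Proposition 1 of the Appendix into a bound for a penalized Rademacher process. The passage from counting to packing follows Dudley [10], and the use of a quadratic penalty follows Liang, Rakhlin and Sridharan [13].

**Lemma 4.** *Let $f_1,\dots,f_n$ be nonrandom valley functions with envelopes $V_i$, and let $W(v)=\sum_iV_i(2|z_i^\top v|)^2$. Then, with an absolute constant $c_2$,*

$$\mathsf E\exp\sup_v\Big[\sum_i\sigma_if_i(z_i^\top v)-4W(v)\Big]\le\mathrm e^{c_2p}.$$

*Proof.* In this proof $c$ denotes absolute constants, and $\gamma_i$ are independent standard normal variables.

(I) Let $g_1,\dots,g_n$ be continuous, nondecreasing and zero on $(-\infty,0]$. For $r>0$ put

$$g(v)=\big(g_i(z_i^\top v)\big)_{i\le n},\qquad T=\Big\{v:\sum_ig_i(2|z_i^\top v|)^2\le r^2\Big\}.$$

Let $0<\delta\le1$ and $m\ge4$, and suppose that $v_1,\dots,v_m\in T$ satisfy $\|g(v_l)-g(v_{l'})\|>\delta r$ for $l\ne l'$.

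Choose $t^*$ larger than all the numbers $2|z_i^\top v_l|$. Define a finite measure $\nu$ on $\{1,\dots,n\}\times(0,t^*)$ by $\nu(\{i\}\times(0,t))=g_i(t)^2$. Take a Poisson process with intensity $\lambda\nu$, where $\lambda=2(\delta r)^{-2}\log m$, and attach the vector $w=z_i/t$ to each of its points $(i,t)$. Let $S(v)$ and $O(v)$ be the sets of Proposition 1 for these vectors.

A point $(i,t)$ belongs to $S(v)$ exactly when $t<z_i^\top v$. The region that distinguishes $S(v_l)$ from $S(v_{l'})$ thus has $\nu$-measure

$$\sum_i\big|g_i(z_i^\top v_l)^2-g_i(z_i^\top v_{l'})^2\big|\ge\|g(v_l)-g(v_{l'})\|^2>\delta^2r^2.$$

Hence $\mathsf P(S(v_l)=S(v_{l'}))\le m^{-2}$. A point belongs to $O(v)$ exactly when $t<2|z_i^\top v|$, so $\mathsf E\,\#O(v_l)\le\lambda r^2$.

Put $k=4\lambda r^2=8\delta^{-2}\log m$. Call $l$ good if $\#O(v_l)\le k$ and $S(v_l)$ differs from all the other sets $S(v_{l'})$. Each $l$ is good with probability at least $1-1/4-1/m\ge1/2$, so some realization has at least $m/2$ good indices. Proposition 1 gives $m/2\le(c_1(1+k/p))^{5p}$. For $h=p^{-1}\log m$ this implies

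$$h\le\log2+5\log c_1+10\log(1/\delta)+5\log(1+8h).$$

Therefore $\log m\le cp\log(2/\delta)$.

The set $g(T)$ contains $0$ and lies in the ball of radius $r$. Dudley's entropy bound [4, Chapter 13] now yields

$$\mathsf E\sup_{v\in T}\Big|\sum_i\gamma_ig_i(z_i^\top v)\Big|\le c\int_0^r\sqrt{p\log(2r/\varepsilon)}\,\mathrm d\varepsilon\le cr\sqrt p.$$

(II) Let $Z_r=\sup\{\sum_i\gamma_if_i(z_i^\top v):W(v)\le r^2\}$. Decompose each $f_i$ by Lemma 1 and apply (I) four times, with $2r$ in place of $r$ and, where needed, $-z_i$ in place of $z_i$. This gives $\mathsf EZ_r\le cr\sqrt p$.

Since $Z_r$ is an $r$-Lipschitz function of $(\gamma_i)$, Gaussian concentration [4, Chapter 5] gives

$$\mathsf E\,\mathrm e^{Z_r}\le\exp(\mathsf EZ_r+r^2/2)\le\exp(cp+r^2).$$

Summing over the sets $\{j\le W<j+1\}$, we obtain

$$\mathsf E\exp\sup_v\Big[\sum_i\gamma_if_i(z_i^\top v)-2W(v)\Big]\le\sum_{j\ge0}\mathrm e^{-2j}\,\mathrm e^{cp+j+1}\le\mathrm e^{c_2p}.$$

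Apply this to the functions $\sqrt{\pi/2}\,f_i$, write $\gamma_i=\sigma_i|\gamma_i|$, and use Jensen's inequality conditionally on the signs. The result is the assertion with $\pi$ in place of $4$, which is stronger. □

Next we pass to random functions and a nonrandom penalty. In Lemmas 5 and 6, $\omega$ is any continuous nondecreasing nonnegative function satisfying (G1). It need not vanish at $0$.

**Lemma 5.** *Let $f_i$ be independent random valley functions with envelopes $V_i$. Suppose that $|f_i|\le L$ and $\mathsf EV_i(t)^2\le L\omega(t)$ for all $t$, where $L\ge1$. Then, for every $\eta>0$,*

$$\sup_v\Big[\Big|\sum_i(f_i-\mathsf Ef_i)(z_i^\top v)\Big|-\eta D_n(v)\Big]\preceq p,$$

*with a constant depending only on $K$, $L$ and $\eta$.*

*Proof.* After dividing $f_i$ by $L$, we may assume that $L=1$. We may also assume that $\eta\le1$.

(I) Let $h_i$ be independent bounded random valley functions with envelopes $H_i$. Let $d(v)\ge0$ be continuous and nonrandom, and let $\lambda>0$. Introduce independent copies of the $h_i$, apply Jensen's inequality, insert random signs, and use convexity to separate the two copies. For either choice of the sign this gives

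$$\mathsf E\exp\lambda\sup_v\Big[\pm\sum_i(h_i-\mathsf Eh_i)(z_i^\top v)-d(v)\Big]\le\mathsf E\exp\lambda\sup_v\Big[2\sum_i\sigma_ih_i(z_i^\top v)-d(v)\Big].$$

By Lemma 4, applied conditionally to the functions $2\lambda h_i$, the right side is at most

$$\mathrm e^{c_2p}\;\mathsf E\exp\lambda\sup_v\Big[16\lambda\sum_iH_i(2|z_i^\top v|)^2-d(v)\Big].\tag{4}$$

(II) Define the bounded random variable

$$\Sigma=\sup_v\Big[\sum_iV_i(|z_i^\top v|)^2-2D_n(v)\Big].$$

By (G1), for every $v$,

$$\sum_iV_i(2|z_i^\top v|)^2\le\Sigma+2KD_n(v).\tag{5}$$

Take $h_i(s)=V_i(|s|)^2$, $d=D_n$ and $\lambda=\lambda_0=1/(32K)$. Then $H_i^2=V_i^4\le V_i^2$, and

$$\Sigma\le\sup_v\Big[\sum_i(h_i-\mathsf Eh_i)(z_i^\top v)-D_n(v)\Big].$$

From (4), (5) and Jensen's inequality,

$$\mathsf E\,\mathrm e^{\lambda_0\Sigma}\le\mathrm e^{c_2p}\,\mathsf E\,\mathrm e^{16\lambda_0^2\Sigma}\le\mathrm e^{c_2p}\big(\mathsf E\,\mathrm e^{\lambda_0\Sigma}\big)^{1/(2K)}.$$

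As $K\ge1$, it follows that $\mathsf E\,\mathrm e^{\lambda_0\Sigma}\le\mathrm e^{2c_2p}$.

(III) Now take $h_i=f_i$, $d=\eta D_n$ and $\lambda=\eta\lambda_0$. By (5), the quantity (4) is at most $\mathrm e^{c_2p}\,\mathsf E\,\mathrm e^{16\lambda^2\Sigma}$. Since $16\lambda^2\le\lambda_0/2$, part (II) and Jensen's inequality bound this by $\mathrm e^{2c_2p}$. □

For unbounded losses we must also control rare observations that offer a large gain. We do so by representing them as a thinning of a denser sample.

**Lemma 6.** *Let $(T_i,\zeta_i)$ be independent pairs with values in $(0,\infty]\times[0,\infty)$. Suppose that, for some $\kappa\in(0,1]$ and all $t$,*

$$\mathsf E\big[\mathrm e^{\zeta_i}1\{T_i<t\}\big]\le\kappa\,\omega(t)\le1.$$

*Then, with a constant depending only on $K$ and $\kappa$,*

$$\sup_v\Big[\sum_i\zeta_i1\{T_i<|z_i^\top v|\}-24\kappa K^2D_n(v)\Big]\preceq p.$$

*Proof.* (I) We have $\mathsf E[\mathrm e^{\zeta_i}1\{T_i<\infty\}]\le1$. Hence there are independent pairs $(T_i',\zeta_i')$ whose laws on $(0,\infty)\times[0,\infty)$ have density $\mathrm e^\zeta$ with respect to those of $(T_i,\zeta_i)$, the remaining mass being placed at $(\infty,0)$. In particular, $\mathsf P(T_i'<t)\le\kappa\omega(t)$.

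Given these pairs, let $\delta_i$ be independent Bernoulli variables with means $\mathrm e^{-\zeta_i'}$. Put

$$P(v)=\{i:T_i'<|z_i^\top v|\},\qquad X(v)=\sum_{i\in P(v)}\delta_i\zeta_i'.$$

The process $X$ has the same law as the sum in the assertion.

(II) Let $f_i(s)=\min\{1,(4|s|/T_i'-1)_+\}$ and $N(v)=\sum_if_i(z_i^\top v)$. Then

$$1\{T_i'<2|s|\}\le f_i(s)\le1\{T_i'<4|s|\}.$$

Thus $\#P(2v)\le N(v)$, and $\mathsf Ef_i(s)^2\le\mathsf Ef_i(s)\le\kappa K^2\omega(|s|)$. Lemma 5 with $\eta=\kappa K^2$ gives

$$\sup_v\big[N(v)-2\kappa K^2D_n(v)\big]\preceq p.\tag{6}$$

(III) Condition on all pairs $(T_i',\zeta_i')$ and apply Proposition 1 to the vectors $\pm z_i/T_i'$ with $T_i'<\infty$. Here $\#O(v)=2\,\#P(2v)$, and $S(v)$ determines $P(v)$. So the vectors $v$ with $\#P(2v)=k$ produce at most

$$\big(c_1(1+2k/p)\big)^{5p}\le c_1^{5p}\mathrm e^{10k}$$

different sets $P(v)$, each with at most $k$ elements. The conditional mean of $\mathrm e^{\delta_i\zeta_i'}$ is at most $2$. Consequently,

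$$\mathsf E\exp\sup_v\big[X(v)-12N(v)\big]\le\sum_{k\ge0}\mathrm e^{-12k}\,c_1^{5p}\,\mathrm e^{10k}\,2^k\le2c_1^{5p}.$$

Together with (6), this proves the lemma. □

We can now prove the main result.

**Theorem 1.** *Let* (E) *hold, and let* (G1)–(G3) *hold on a set $J$. There is a constant $C$, depending only on $K$, with the following property. For all $n$ and $p$, all regressors and all $\beta_0$ with $z_1^\top\beta_0,\dots,z_n^\top\beta_0\in J$, and all $x\ge0$, with probability at least $1-\mathrm e^{-x}$,*

$$n\big(m_n(\beta)-m_n(\beta_0)\big)\ge\tfrac12D_n(\beta-\beta_0)-C(p+x)\quad\text{for every }\beta\in\mathbb R^p.\tag{7}$$

*On this event every M-estimator satisfies $D_n(\hat\beta_n-\beta_0)\le2C(p+x)+2$.*

*Proof.* Let $\ell_i$, $V_i$, $\xi_i$ be the quantities of Section 2 formed from $Y_i$ and $a=z_i^\top\beta_0$. For $\beta=\beta_0+v$, the left side of (7) equals $\sum_i\ell_i(z_i^\top v)$.

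By (G2), $\omega\le K$. Choose $M\ge K$, depending only on $K$, so large that $\kappa=K\mathrm e^{-M/(2K)}$ satisfies $48\kappa K^3\le1/4$. Then $\kappa\le1$ and $\kappa\omega\le1$.

(I) Let $f_i$ be $\ell_i$ clipped to $[-M,K]$. Its envelope is at most $M\min\{V_i,1\}$, so by (G3) Lemma 5 applies with $L=M^2K$. By (G2), $\mathsf Ef_i(s)\ge\omega(|s|)$. Taking $\eta=1/4$, we get

$$\sup_v\Big[\tfrac34D_n(v)-\sum_if_i(z_i^\top v)\Big]\preceq p.\tag{8}$$

(II) Put $T_i=\inf\{|s|:\ell_i(s)<-M\}\in(0,\infty]$. By continuity, $\ell_i(s)<-M$ implies $T_i<|s|$. Hence

$$\ell_i(s)\ge f_i(s)-\xi_i1\{T_i<|s|\}.\tag{9}$$

On the event $\{T_i<t\}$ we have $V_i(t)\ge1$ and $\xi_i\ge M$. For $\zeta_i=\xi_i/(2K)$, condition (G3) therefore gives

$$\mathsf E\big[\mathrm e^{\zeta_i}1\{T_i<t\}\big]\le\mathrm e^{-M/(2K)}\,\mathsf E\big[\min\{V_i(t),1\}^2\mathrm e^{\xi_i/K}\big]\le\kappa\,\omega(t).$$

Multiply the conclusion of Lemma 6 by $2K$. By the choice of $M$,

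$$\sup_v\Big[\sum_i\xi_i1\{T_i<|z_i^\top v|\}-\tfrac14D_n(v)\Big]\preceq p.\tag{10}$$

Relations (8)–(10) imply (7). The last assertion follows from (2). □

From now on $p=p_n$, the regressors, $B$ and $\beta_0$ may depend on $n$, unless stated otherwise. The next theorem needs neither a growth rate for the risk nor an exponential moment.

**Theorem 2.** *Let* (E) *hold, and let* (P1), (P2) *and* (A) *hold on a compact $J$ containing all the $z_i^\top\beta_0$. If $p_n/n\to0$, then*

$$\mathsf E\,\frac1n\sum_{i=1}^n\min\{1,|z_i^\top(\hat\beta_n-\beta_0)|\}\to0.\tag{11}$$

*Proof.* Fix $\varepsilon,\eta>0$. Take $M\ge1$ so large that the conclusions of Lemma 2 hold and $\mathsf E(\xi_a-M)_+\le\eta$ on $J$. Let $f_i$ be $\ell_i$ clipped to $[-M,M]$. Then

$$\ell_i\ge f_i-(\xi_i-M)_+,\qquad \mathsf Ef_i(s)\ge c(\varepsilon)1\{|s|\ge\varepsilon\}-\eta.$$

Lemma 5 with $\omega\equiv1$ gives $\sup_v|\sum_i(f_i-\mathsf Ef_i)(z_i^\top v)|\le\eta n+X_n$, where $0\le X_n\preceq p_n$. Let $N_n$ be the number of $i$ with $|z_i^\top(\hat\beta_n-\beta_0)|\ge\varepsilon$. By (2),

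$$1\ge c(\varepsilon)N_n-2\eta n-X_n-\sum_i(\xi_i-M)_+.$$

Since $\mathsf EX_n=O(p_n)$, we obtain $\limsup\mathsf EN_n/n\le3\eta/c(\varepsilon)$. Let $\eta\to0$, and then $\varepsilon\to0$. □

The order $p$ in Theorem 1 is optimal for each individual design in the quadratic case.

**Theorem 3.** *Let* (KL) *hold with $[-s_0,s_0]\subset J$. There is $c>0$, depending only on $L$ and $s_0$, with the following property. For every design of rank $p$ and every estimator $\tilde\beta$ there is $\beta_0\in\mathbb R^p$ with $\max_i|z_i^\top\beta_0|\le s_0$ and*

$$\mathsf P\Big(\sum_i\min\{1,|z_i^\top(\tilde\beta-\beta_0)|\}^2\ge cp\Big)\ge\tfrac13.$$

*Proof.* Let $G$ be a standard normal vector in the $p$-dimensional subspace $\{(z_i^\top\beta)_{i\le n}:\beta\in\mathbb R^p\}$ of $\mathbb R^n$. The variances $h_i$ of its coordinates lie in $[0,1]$ and sum to $p$. Šidák's inequality [18] states that $\mathsf P(\max_i|G_i|\le t)\ge\prod_i\mathsf P(|G_i|\le t)$ for centered normal vectors. With Chebyshev's inequality it gives

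$$\mathsf P\big(\max_i|G_i|\le2\big)\ge\prod_i(1-h_i/4)\ge(3/4)^p.$$

Also $\mathsf P(\|G\|^2>16p)\le\mathrm e^{-4p}\,\mathsf E\,\mathrm e^{\|G\|^2/4}\le4^{-p}$. So the set of $g$ with $\max_i|g_i|\le2$ and $\|g\|^2\le16p$ has probability at least $2^{-p}$.

The unit ball of $\mathbb R^p$ has volume at most $(2\pi\mathrm e/p)^{p/2}$. Hence any ball of radius $\sqrt p/100$ has probability at most $(\sqrt{\mathrm e}/100)^p$. The above set therefore contains at least $\mathrm e^{3p}$ points $g^{(l)}$ at mutual distances at least $\sqrt p/100$.

Let $\delta=\min\{s_0/2,\,1/4,\,1/(4\sqrt L)\}$, and let $\beta_l$ have the predictor vector $\delta g^{(l)}$. By (KL), the law of the sample under $\beta_l$ has divergence at most $p$ from its law under $\beta=0$. By Fano's inequality, every rule for identifying $l$ errs with average probability at least

$$1-\frac{p+\log2}{3p}>\frac13.$$

The expression $(\sum_i\min\{1,|x_i-x_i'|\}^2)^{1/2}$ is a metric on $\mathbb R^n$. It equals the Euclidean distance on the points $\delta g^{(l)}$, because $4\delta\le1$. Applying Fano's bound to the nearest point rule proves the theorem with $c=(\delta/200)^2$. □

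Suppose that the parent model satisfies the conditions of Theorems 2 and 3 with $J=[-s_0,s_0]$, and that $B=\mathbb R^p$. For every sequence of designs of full rank, $p_n/n\to0$ is then necessary and sufficient for (11) to hold uniformly over those $\beta_0$ whose predictors lie in $J$.

We close the section with three corollaries on the structural parameter itself.

**Corollary 1.** *Under the assumptions of Theorem 2, if* (Z) *holds for all large $n$, then $\|\hat\beta_n-\beta_0\|\to0$ in probability. In particular, Theorem 2 of* [14] *holds without its condition* (b) *whenever $B$ is open and the conditions* (E1+) *and* (A) *of that paper are satisfied.*

*Proof.* By (Z), $n^{-1}\sum_i\min\{1,|z_i^\top v|\}\ge\delta\min\{1,\delta\|v\|\}$. The first assertion now follows from (11).

In [14] the regressors are bounded, so the true predictors lie in a compact set. Their empirical distributions $\mu_n$ converge weakly to some $\mu$. Condition (a) forces $\mu(z^\top v=0)<1$ for each $v\ne0$, since otherwise the limit criterion is constant on a segment through $\beta_0$.

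The functions $\int\min\{1,|z^\top v|\}\,\mathrm d\mu_n(z)$ are uniformly Lipschitz in $v$, and their limit is positive on the unit sphere. For large $n$ they therefore exceed some $2\delta>0$ on the whole sphere, which implies (Z). □

The two additional conditions are mild. Condition (E1+) is also assumed in Corollaries 2 and 3 of [14], and (A) is the form that (a) takes for a constant scalar design.

**Corollary 2.** *Let the assumptions of Theorem 1 hold for every $n$, with the same $K$ and $\omega$. Put $\Lambda_n=\inf_{\|v\|=1}D_n(v)$.*

(i) *If $\Lambda_n/p_n\to\infty$, then $\|\hat\beta_n-\beta_0\|\to0$ in probability. If $\Lambda_n/(p_n+\log n)\to\infty$, the convergence is almost sure.*

(ii) *If $\omega(t)=c\min\{t,1\}^r$ and* (Z) *holds, there is $C'=C'(K,c,r,\delta)$ such that, for $x\ge0$ with $p+x\le n/C'$,*

$$\mathsf P\Big(\|\hat\beta_n-\beta_0\|^r>C'\,\frac{p+x}{n}\Big)\le\mathrm e^{-x}.$$

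*Proof.* If $\|v\|\ge2^{-j}$, then $D_n(v)\ge K^{-j}\Lambda_n$ by (G1). Thus (i) follows from Theorem 1; for the almost sure statement take $x=2\log n$ and use the Borel–Cantelli lemma. For (ii), use $D_n(v)\ge c\delta n\min\{1,\delta\|v\|\}^r$. □

**Corollary 3.** *Let $p$, $\beta_0$ and the sequence $z_1,z_2,\dots$ be fixed, and let the assumptions of Theorem 1 hold with $\omega(t)=c\min\{t,1\}^r$, $c>0$. Then $\hat\beta_n\to\beta_0$ in probability provided that*

$$\sum_{i=1}^\infty|z_i^\top v|^r=\infty\quad\text{for every }v\ne0.\tag{12}$$

*For $r=2$, condition* (12) *means that the smallest eigenvalue of $\sum_1^nz_iz_i^\top$ tends to infinity. If $r=2$,* (KL) *holds and* (12) *fails, then no estimator is consistent at all points of a neighborhood of $\beta_0$.*

*Proof.* The continuous functions $D_n$ increase with $n$, and under (12) they diverge at every point of the unit sphere. By Dini's argument, $\Lambda_n\to\infty$, so Corollary 2 applies. The same argument for the functions $\sum_1^n(z_i^\top v)^2$ gives the eigenvalue formulation.

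The converse follows the idea of Wu [20]. If (12) fails, there are arbitrarily short $v\ne0$ with $\sum_1^\infty(z_i^\top v)^2\le\min\{s_0^2,1/L\}$. For every $n$, the sample law under $\beta_0+v$ then has divergence at most $1$ from that under $\beta_0$. By Pinsker's inequality their total variation distance is at most $2^{-1/2}$. So no estimator is consistent at both points. □

## 5. Applications

Examples 1 and 2 show how Theorem 1 applies to least squares and quantile estimators with nonlinear links. For bounded losses in linear regression, even the restriction on the true predictors disappears.

**Example 3** (redescending estimators). Let $Y_i=z_i^\top\beta_0+U_i$ and $\varphi(a)=a$. Suppose that the errors have a common even density $f$, with a continuous negative derivative on $(0,\infty)$. Let $\varrho\not\equiv0$ satisfy (E) and be even, bounded and Lipschitz. Tukey's biweight with Cauchy errors is an instance.

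From $\varrho(w)=\int_0^\infty1\{|w|>y\}\,\mathrm d\varrho(y)$ we obtain

$$\mathsf E\,\ell_0(s)=\int_0^\infty\!\!\int_0^{|s|}\big[f(y-x)-f(y+x)\big]\,\mathrm dx\,\mathrm d\varrho(y).$$

The integrand is nonnegative. For small $x$ it is at least a positive multiple of $x$, uniformly for $y$ in a compact subinterval of $(0,\infty)$ charged by $\mathrm d\varrho$. Hence (A) holds, and $\mathsf E\,\ell_0(s)\ge cs^2$ near $0$. Moreover, $V_0(t)\le Ct$ and $\xi_0$ is bounded. So Lemma 3 applies with $J=\{0\}$ and $r=2$.

The law of $\ell_a$ does not depend on $a$, so (G1)–(G3) hold on $J=\mathbb R$. For all regressors, all $\beta_0$, and all $n$ and $p$, we conclude that

$$\mathsf P\Big(\sum_{i=1}^n\min\{1,|z_i^\top(\hat\beta_n-\beta_0)|\}^2>C(p+x)\Big)\le\mathrm e^{-x},$$

where $C$ depends only on $\varrho$ and $f$. For normal and Cauchy errors (KL) holds, so Theorem 3 and both parts of Corollary 3 apply.

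Suppose that $k$ responses are replaced by arbitrary values, possibly depending on the sample. The left side of (7) then changes by at most $2k\sup\varrho$. The last bound therefore persists with $p+k+x$ in place of $p+x$.

**Example 4** (a saturating structural function). Let $Y_i=\tanh(z_i^\top\beta_0)+U_i$ with standard normal errors, and use least squares with $\varphi=\tanh$. By Example 1, Theorem 1 applies on every compact $J$. We show that it cannot be extended to $J=\mathbb R$.

Take $p=3$, $z_i=R(1,i,i^2)^\top$ and $\beta_0=(-1,0,0)^\top$. For $j\le n$ choose $\beta_j$ with $z_i^\top\beta_j=R(1/4-(i-j)^2)$. As $R\to\infty$, the fitted values under $\beta_0$ tend to $-1$. So do those under $\beta_j$, except for the $j$-th, which tends to $1$. Hence

$$n\big(m_n(\beta_0)-m_n(\beta_j)\big)\to4U_j-4.$$

The maximum over $j\le n$ is of order $\sqrt{\log n}$. Thus (7) fails for every constant $C$ independent of $n$ and $R$, even with $D_n$ replaced by $0$.

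## Appendix: Half-spaces with a margin

Let $w_1,\dots,w_N\in\mathbb R^p$, with repetitions allowed, and put

$$S(v)=\{j:w_j^\top v>1\},\qquad O(v)=\{j:|w_j^\top v|>1/2\}.$$

We count the sets $S(v)$ for which $O(v)$ is small. The margin between the two levels is essential. Indeed, if the $w_j$ are distinct points of a circle centered at $0$, every singleton is one of the sets $S(v)$. Accordingly, the bounds of Clarkson and Shor [8] for half-spaces containing few points depend on $N$.

We use their random sampling idea, which also underlies the probabilistic proof of the set-pair inequality of Bollobás [3]. We apply it to volumes instead of face counts. Two known facts are needed; $|\cdot|$ denotes Lebesgue measure.

First, let $Q\subset\mathbb R^p$ be a convex body symmetric about $0$, let $Q^\circ$ be its polar, and let $b_p$ be the volume of the unit ball. The inequalities of Bourgain and Milman [5] and of Santaló [17] state that

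$$c_0^p\,b_p^2\le|Q|\,|Q^\circ|\le b_p^2,\tag{13}$$

with an absolute constant $c_0>0$.

Second, let $k\ge p$, $\#I\le k$ and $c\in\{0,1\}$. The sets $\{j\in I:w_j^\top y>c\}$, $y\in\mathbb R^p$, form a class of VC dimension at most $p$. By the Sauer–Shelah lemma, their number is at most

$$H=(\mathrm ek/p)^p.\tag{14}$$

**Proposition 1.** *There is an absolute constant $c_1\ge1$ such that, for all $N$, $p$ and $k\ge0$,*

$$\#\{S(v):v\in\mathbb R^p,\ \#O(v)\le k\}\le\big(c_1(1+k/p)\big)^{5p}.$$

*Proof.* On replacing $k$ by $k+p$, it suffices to prove the bound $(c_1k/p)^{5p}$ for $k\ge p$. Let $v_1,\dots,v_m$ have distinct sets $S(v_l)$ and satisfy $\#O(v_l)\le k$. Choose $\varepsilon>0$ with $\varepsilon\|v_l\|_\infty\le1/2$ for all $l$.

For $R\subset\{1,\dots,N\}$, let $Q_R$ be the convex hull of the points $\pm w_j$, $j\in R$, and of $\pm\varepsilon$ times the coordinate vectors. Its polar is

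$$Q_R^\circ=\{x:\ |w_j^\top x|\le1\text{ for }j\in R,\ \ \varepsilon\|x\|_\infty\le1\}.$$

Let $R$ be random, containing each index independently with probability $q=p/(k+p)$. Let $\Pi$ be the law of a point drawn uniformly from $Q_R^\circ$.

(I) We claim that if $G$ omits at most $k$ indices, then

$$\Pi(U)\ge\Big(\frac{c_0q}{\mathrm e}\Big)^p\frac{|U|}{|Q_G^\circ|}\quad\text{for every Borel set }U\subset Q_G^\circ.\tag{15}$$

The event $R\subset G$ has probability at least $(1-q)^k\ge\mathrm e^{-p}$. On this event $U\subset Q_R^\circ$. Hence, by the upper bound in (13),

$$\Pi(U)\ge\mathrm e^{-p}|U|\;\mathsf E\big[|Q_R^\circ|^{-1}\,\big|\,R\subset G\big]\ge\mathrm e^{-p}|U|\,b_p^{-2}\;\mathsf E\big[|Q_R|\,\big|\,R\subset G\big].$$

Each $y\in Q_G$ lies on a segment from $0$ to a point of a facet. By Carathéodory's theorem, that point is a convex combination of at most $p$ vertices. So $y\in Q_T$ for some $T\subset G$ with $\#T\le p$, and

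$$\mathsf P(y\in Q_R\mid R\subset G)\ge q^p.$$

Integration over $y$ gives $\mathsf E[\,|Q_R|\mid R\subset G]\ge q^p|Q_G|$. The lower bound in (13) now proves (15).

(II) Fix $l$ and let $G$ be the complement of $O(v_l)$. Then $v_l\in\frac12Q_G^\circ$. Partition the body $\frac12Q_G^\circ$ according to the set $\{j\in O(v_l):w_j^\top y>0\}$ determined by its point $y$. By (14), some part $U$ satisfies $|U|\ge2^{-p}|Q_G^\circ|/H$.

Both $v_l+U$ and $v_l-U$ lie in $Q_G^\circ$. By (15), the set $A_l=(v_l+U)\times(v_l-U)$ satisfies

$$(\Pi\otimes\Pi)(A_l)\ge\Big(\frac{c_0q}{2\mathrm e}\Big)^{2p}H^{-2}.\tag{16}$$

(III) For any pair $(x,x')$ define

$$I(x,x')=\{j:\max\{w_j^\top x,\,w_j^\top x'\}>1\}.$$

Suppose that $(x,x')=(v_l+y,\,v_l-y')\in A_l$. Since $x,x'\in Q_G^\circ$, we have $I(x,x')\subset O(v_l)$.

Now let $j\in S(v_l)$. As $y$ and $y'$ belong to the same part, either $w_j^\top y>0$ or $w_j^\top y'\le0$. In the first case $w_j^\top x>1$, and in the second $w_j^\top x'>1$. Therefore

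$$S(v_l)\subset I(x,x'),\qquad \#I(x,x')\le k.$$

The set $I(x,x')$ does not depend on $l$, and the sets $S(v_l)$ are distinct. By (14), each pair $(x,x')$ thus belongs to at most $H$ of the sets $A_l$. It follows that $\sum_l(\Pi\otimes\Pi)(A_l)\le H$. With (16) and $1/q\le2k/p$, we conclude that

$$m\le H^3\Big(\frac{2\mathrm e}{c_0q}\Big)^{2p}\le\Big(\frac{c_1k}{p}\Big)^{5p}.\qquad\square$$
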